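# Compressive Sensing with Long Random Walks on Strongly Connected Digraphs and Its Application to Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many random walks on a strongly connected digraph with $n$ edges are needed to recover every $k$-sparse edge vector, when each walk reports the sum over the distinct edges it used. Qi, Wang, Wang and Xu stated the bound $O(kT^2\log(n/k))$ for low-degree digraphs with mixing time $T$. We show that the disjunctness claim behind this bound is false, and we prove smaller bounds using longer walks. Suppose the digraph is a bounded-degree expander, has a nearly uniform stationary distribution, and stays strongly connected when any one edge is deleted. Then, for $k$ up to a small constant times $n/\log n$, $O(k\log(n/k))$ walks allow stable recovery by $\ell_1$ minimization, and $O(k\log n/\log 2k)$ walks determine the vector. Up to constants, no binary matrix does better at either task. For arbitrary strongly connected digraphs we bound the number of walks that determine the vector in terms of hitting times and hitting probabilities. In particular, $O(kT\log(n/k))$ walks suffice on every bridgeless two-way network of bounded degree, and $O(k\log^3 n)$ suffice on a square street grid.

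## I. INTRODUCTION

The operator of a large network can rarely inspect every link. *Network tomography* infers link properties from probes that travel through the network and report one total each. Every probe has a cost, particularly when it is a car on a road network, so one wants to use few of them.

Usually only a few links are abnormal, which suggests compressive sensing. The difficulty is that each row of the measurement matrix must come from a walk. Building on Cheraghchi et al. [3], Xu, Mallada and Tang [2] showed that $O(kT^2\log n)$ random walks suffice on nearly regular undirected graphs, where $T$ is the mixing time. Their result needs degrees of order at least $kT^2$.

Qi, Wang, Wang and Xu [1] considered strongly connected digraphs of low degree and stated the bound $O(kT^2\log(n/k))$. On these graphs $T$ is at least of order $\log n$, so the bound exceeds the unconstrained one by a factor of order $\log^2 n$ or more. Their theorem also asserts a disjunctness property which, as we show, requires a linear number of walks.

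We keep their binary measurement matrix and their random walk, but let each walk run long enough to revisit vertices. This gives the following results.

- **Optimal bounds (Theorem 2).** Consider a bounded-degree expander with nearly uniform stationary distribution that stays strongly connected after any one edge is deleted. For $k\le\varepsilon n/\log n$, stable $\ell_1$ recovery takes $O(k\log(n/k))$ walks, and unique identification takes $O(k\log n/\log 2k)$. Both match lower bounds that hold without any graph constraint.
- **All strongly connected digraphs (Theorems 3 and 4).** Identification takes $O(\Lambda k\log(2k)\log(n/k))$ walks, where $\Lambda$ is the ratio of the largest to the smallest expected time to hit an edge. For round trips from a depot, we give upper and lower bounds in terms of how well one tour separates two edges.
- **Road networks (Corollary 1).** For identification on bridgeless two-way networks of bounded degree, $T$ replaces $T^2$. On square street grids, $O(k\log^3 n)$ walks suffice.

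The saving is in the number of walks. Those of Theorem 2 have length $\Theta(n)$, whereas [1] proposed length $O(n/(kT))$.

Section II describes the model. Section III proves the bounds, and Section IV applies them to road networks. Section V discusses related work and Section VI concludes. The propositions are proved in the Appendix.

## II. PROBLEM FORMULATION

Let $G=(V,E)$ be a strongly connected digraph without loops or parallel edges, with $|V|=N$ and $|E|=n$. A random walk leaves each vertex along a uniformly chosen outgoing edge. Write $P$ for its transition matrix and $\nu$ for its stationary distribution. The stationary probability of an edge $e=(u,v)$ is $\pi(e)=\nu(u)P(u,v)$.

The *mixing time* $T$ is the least integer such that, for every starting edge and every $j\ge T$, the law of the edge used $j$ steps later is within $(2n)^{-2}$ of $\pi$ in each coordinate. The mixing time in [1] demands at least this accuracy, so it is no smaller.

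The *trace* of a walk is the set of edges it uses. Given $m$ independent walks, let $M$ be the $m\times n$ binary matrix whose rows are the indicators of their traces. We observe
$$\mathbf y=M\mathbf x .$$
As in [1], an edge used several times by one walk is counted once.

A vector is *$k$-sparse* if it has at most $k$ nonzero entries, and we assume $1\le k\le n/2$. For $W\subseteq E$ we write $z(W)=\sum_{e\in W}z_e$, and $z_W$ for the restriction of $z$ to $W$. Let $\mathrm{err}_k(\mathbf x)$ be the $\ell_1$ distance from $\mathbf x$ to the $k$-sparse vectors. Logarithms are natural.

**Definition 1.** $M$ *identifies* $k$-sparse vectors if its null space contains no nonzero $2k$-sparse vector. It *recovers them stably*, with constant $C$, if the following holds for all $\mathbf x,\mathbf y,\eta$ with $\|\mathbf y-M\mathbf x\|_2\le\eta$. Every minimizer $\hat{\mathbf x}$ of the $\ell_1$ norm subject to $\|\mathbf y-M\hat{\mathbf x}\|_2\le\eta$ satisfies
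$$\|\hat{\mathbf x}-\mathbf x\|_2\le \frac{\mathrm{err}_k(\mathbf x)}{\sqrt k}+\frac{C\eta}{\sqrt m}.$$

With $\eta=0$, stable recovery means that a linear program finds every $k$-sparse vector exactly.

**Definition 2.** $G$ is a *$(d,c,h)$-expander* if:

1. all in-degrees and out-degrees are at most $d$;
2. $1/(cn)\le\pi(e)\le c/n$ for every edge $e$;
3. every $V'\subseteq V$ with $|V'|\le N/2$ is joined to its complement by at least $h|V'|$ edges, ignoring directions, where $h>0$;
4. $G-e$ is strongly connected for every edge $e$.

Condition 2 is the estimate that [1] uses as its Proposition 1. We assume it, since bounded degrees alone allow exponentially small stationary probabilities. It holds with $c=1$ if $G$ is *Eulerian*, meaning that each vertex has equal in-degree and out-degree.

## III. HOW TO BUILD THE MATRIX FROM LONG WALKS

### A. Null Space Conditions

In [1], $M$ is called *$K$-disjunct* if every nonempty set of at most $K+1$ columns has a row with exactly one 1 in those columns. We first explain why this condition must be replaced, and why condition 4 is needed.

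**Proposition 1.** *Let all in-degrees and out-degrees be at most $d$.*

*(a) If $K+1\ge 2d$, every $K$-disjunct matrix whose rows come from walks has $m\ge N/2$.*

*(b) Let $G$ be Eulerian and satisfy condition 3 but not condition 4. Take $m$ random walks with uniform starting vertices and with lengths chosen independently of the walks. Then $M$ has two equal columns with probability $1-O_{d,h}(m/n)$.*

Take a cubic graph whose nontrivial eigenvalues are bounded away from $\pm3$, and replace each edge by two opposite edges. Then $T=O(\log n)$, and Theorem 2 of [1] asserts that $O(\log^3 n)$ walks give a 5-disjunct matrix. By part (a), at least $n/6$ are needed. That theorem is therefore false as stated. The estimate in its Appendix D treats a fixed set of edges as if it were random.

There is also a reason to use long walks. Consider the vector equal to $1$ on the edges leaving a vertex $v$ and to $-1$ on those entering it. If traversals were counted with multiplicity, only walks starting or ending at $v$ would detect it. This is the familiar ambiguity of one-way delays [8], [9]. In the binary model other walks can detect it, but only by visiting $v$ at least twice.

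In place of disjunctness we use the probability that one row detects a given vector. The next theorem collects three standard reductions of this kind. Part (c) comes from Lecué and Mendelson [10].

**Theorem 1.** *Let the rows of $M$ be the indicators of independent copies of a random set $W\subseteq E$, and let $\alpha,\beta\in(0,1]$. Each conclusion below holds with probability at least $1-1/n$.*

*(a) Suppose $\Pr[z(W)\ne0]\ge\beta$ for all nonzero $2k$-sparse $z$. If $m\ge48\beta^{-1}k\log(n/k)$, then $M$ identifies $k$-sparse vectors.*

*(b) Suppose $\Pr[z(W)=0]\le(2s)^{-\alpha}$ whenever $z$ has exactly $s$ nonzero entries and $1\le s\le2k$. If $n\ge n_0(\alpha)$ and $m\ge C(\alpha)k\log n/\log 2k$, then $M$ identifies $k$-sparse vectors.*

*(c) Let $s=\lceil32k/\beta^3\rceil+1\le n$, and suppose $\Pr[|z(W)|>\beta\|z\|_2]\ge\beta$ for all nonzero $s$-sparse $z$. If $m\ge C(\beta)k\log(n/k)$, then $M$ recovers $k$-sparse vectors stably, with a constant depending only on $\beta$.*

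*Proof.* We use the inequality $2k\log(n/k)\ge\log n$.

(a) Fix $2k$ columns and reveal the rows in order. While the rank on these columns is below $2k$, the revealed rows annihilate some nonzero vector supported there. The next row therefore raises the rank with probability at least $\beta$. By Chernoff's bound, the final rank is below $2k$ with probability at most $\exp(-\beta m/8)$. Sum over the at most $(n/k)^{4k}$ sets of columns.

(b) Extra rows only help, so take $m=2k+\lceil6k\log n/(\alpha\log4k)\rceil$. For large $n$ we have $m\le n^2$.

A minimal dependent set of $s$ columns has rank $s-1$, and its null vector has $s$ nonzero entries. Some $s-1$ rows determine this vector up to scaling, and the other rows must annihilate it. Such a set therefore exists with probability at most
$$\binom ns\binom m{s-1}(2s)^{-\alpha(m-s+1)}\le n^{3s-2}(2s)^{-\alpha(m-2k)}\le n^{-2}.$$
The last step uses that $s/\log 2s$ is nondecreasing on the positive integers. Sum over $s\le2k$.

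(c) Put $a^2=\beta^3/2$. By [10, Corollary 2.5], there are absolute constants $c_1,c_2$ with the following property. If $m\ge c_1\beta^{-2}s\log(3n/s)$, then with probability at least $1-\exp(-c_2\beta^2m)$, all $s$-sparse $z$ satisfy $\|Mz\|_2^2\ge a^2m\|z\|_2^2$.

By [10, Lemma 2.7], a matrix with this property and with columns of norm at most $\sqrt m$ satisfies
$$\|Mv\|_2^2/m\ge a^2\|v\|_2^2-\|v\|_1^2/(s-1)\qquad\text{for all }v.$$
Since $s-1\ge16k/a^2$, this gives
$$\|v\|_2\le\frac{\|Mv\|_2}{a\sqrt m}+\frac{\|v\|_1}{4\sqrt k}.$$
Take $v=\hat{\mathbf x}-\mathbf x$, so that $\|Mv\|_2\le2\eta$. The inequality $\|\hat{\mathbf x}\|_1\le\|\mathbf x\|_1$ gives $\|v\|_1\le2\sqrt k\|v\|_2+2\,\mathrm{err}_k(\mathbf x)$. Substituting proves stable recovery with constant $4/a$. □

### B. How Many Walks Does an Expander Need?

**Theorem 2.** *For all $d,c,h$ there are constants $C,\varepsilon>0$ with the following property. Let $G$ be a $(d,c,h)$-expander and let $1\le k\le\varepsilon n/\log n$. There is an integer $t\le Cn$, depending only on $n,d,c,h$, such that for independent random walks with uniform starting vertices and $\mathrm{Bin}(t,1/2)$ steps, each of the following holds with probability at least $1-1/n$.*

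*(a) If $m\ge Ck\log(n/k)$, then $M$ recovers $k$-sparse vectors stably, with constant $C$.*

*(b) If $m\ge Ck\log n/\log 2k$, then $M$ identifies $k$-sparse vectors.*

Both orders are optimal. A binary matrix that identifies $k$-sparse vectors has $m\ge2k$. It also has $(k+1)^m\ge\binom nk$, because it distinguishes the binary vectors of weight $k$. Together these give $m=\Omega(k\log n/\log2k)$, which also settles (a) for $k=1$. For $k\ge2$, exact $\ell_1$ recovery requires $\Omega(k\log(n/k))$ rows even for real matrices [11].

For large $n$, every edge must be reachable in exactly $T$ steps, so $d^T\ge n$. The range of Theorem 2 thus includes every $k$ for which $kT^2\log(n/k)<n$.

In the rest of this subsection, constants depend only on $d,c,h$. Taking $\varepsilon$ small forces $n$ to be large. We work with the *lazy walk* $Q=(\mathrm{Id}+P)/2$, since $t$ lazy steps have the same trace distribution as $\mathrm{Bin}(t,1/2)$ ordinary steps.

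The idea is to find many edges that can be switched in and out of the trace independently. The first part of the walk supplies the switches. The remainder covers the nearby edges that a switch would otherwise disturb.

Let $\ell=\Theta(\log n)$ be as in Proposition 2 below, and let $t_0$ be the largest multiple of $3\ell$ not exceeding $n/(8cd)$. Set
$$t=(2r+1)t_0,$$
where the constant $r$ is chosen in Lemma 1.

Run a stationary lazy walk for $t$ steps and cut it into *blocks* of $3\ell$ steps. The vertices at the block boundaries form the *skeleton*. Given the skeleton, the blocks are independent. Call the blocks in the first $t_0$ steps *early*, and let $A$ be the trace of the remaining $2rt_0$ steps.

Given the skeleton, draw an independent second copy of each early block with the same endpoints. Let $B_i^0$ and $B_i^1$ be the traces of the original and second copies of block $i$. For every bit string $\xi$, the set
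$$W(\xi)=A\cup\bigcup_i B_i^{\xi_i}\tag{1}$$
is distributed as the trace of the original walk.

Two edges are *near* if some directed walk of at most $r+1$ edges contains both. Each edge is near itself and near $O(1)$ others. Let $A_e$ be the set of edges of $A$ near $e$.

**Definition 3.** Let $w\in\mathbb R^E$ be nonnegative with support $S$. An edge $e\in S$ is *free* if there is an early block $i$ such that:

- (F1) $e$ lies in $B_i^0$, in no other set $B_j^b$, and not in $A$;
- (F2) $w\big((B_i^0\cup B_i^1)\setminus(A_e\cup\{e\})\big)\le w_e/2$.

We write $I$ for the set of free edges.

**Lemma 1.** *There are constants $r,p,\varepsilon_1>0$ such that, whenever $1\le s=|S|\le\varepsilon_1n/\log n$,*
$$\mathbb E\|w_I\|_2^2\ge p\|w\|_2^2 .$$
*If $w$ is the indicator of $S$, then also $\Pr[|I|<ps/4]=O(1/s)$.*

The proof uses two propositions, proved in Appendices B and C.

**Proposition 2.** *There are constants $C_0$ and $\lambda<1$, and an integer $\ell=\Theta(\log n)$ depending only on $n,d,c,h$, with the following properties.*

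*(a) $|Q^j(x,y)/\nu(y)-1|\le n^{-2}$ for all vertices $x,y$ and all $j\ge\ell$.*

*(b) Let $j\ne0$. Given that a stationary lazy walk uses $e$ at step $i$, it uses $f$ at step $i+j$ with probability $\pi(f)/2+Z_j(e,f)$, where $Z_j$ has Euclidean operator norm at most $C_0\lambda^{|j|}$.*

*(c) If $j|S|=O(n)$, the number of traversals of edges of $S$ in $j$ stationary lazy steps has second moment $O(j|S|/n)$.*

**Proposition 3.** *There is a constant $p_0>0$ such that, for all distinct edges $e,f$, a lazy walk of $t_0$ steps from any vertex uses $f$ and avoids $e$ with probability at least $p_0$.*

*Proof of Lemma 1.* Fix $e=(u,v)\in S$ and a step $\sigma$ in the middle third of an early block $i$. Let $\mathcal E$ be the event that the original walk uses $e$ at step $\sigma$.

*Step 1: the other blocks.* Given that block $i$ has endpoints $x,y$, the probability of $\mathcal E$ is
$$\frac{Q^j(x,u)\,Q(u,v)\,Q^{j'}(v,y)}{Q^{3\ell}(x,y)}$$
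for some $j,j'\ge\ell$. By Proposition 2(a), this is at most $2\Pr[\mathcal E]$. Given its endpoints, the original block $i$ is independent of the other blocks and of all second copies. Conditioning on $\mathcal E$ therefore at most doubles the expectation of any nonnegative function of those blocks and copies.

A stationary lazy step uses a given edge with probability at most $c/(2n)$. Hence
$$\Pr\big[e\in B_j^b\text{ for some }(j,b)\ne(i,0)\mid\mathcal E\big]\le\frac{2ct_0}{n}\le\frac14,\tag{2}$$
$$\mathbb E[w(B_i^1)\mid\mathcal E]\le\frac{3c\ell\|w\|_1}{n}.\tag{3}$$

*Step 2: distant steps of the same block.* Let $B'$ be the set of edges that the original block $i$ uses more than $r$ steps before or after $\sigma$. By (3) and Proposition 2(b),
$$\mathbb E[w(B')+w(B_i^1)\mid\mathcal E]\le\psi_e:=\frac{5c\ell\|w\|_1}{n}+\sum_{|j|>r}|(Z_jw)_e| .$$
Since $\|w\|_1\le\sqrt s\|w\|_2$, we can choose $r$ large and $\varepsilon_1$ small so that
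$$\|\psi_S\|_2\le\Big(\frac{5c\ell s}{n}+\frac{2C_0\lambda^{r+1}}{1-\lambda}\Big)\|w\|_2\le\frac{\|w\|_2}{16}.$$
Call $e\in S$ *regular* if $\psi_e\le w_e/8$. The irregular edges contribute at most $64\|\psi_S\|_2^2\le\|w\|_2^2/4$ to $\|w\|_2^2$. For regular $e$, Markov's inequality gives
$$\Pr[w(B')+w(B_i^1)>w_e/2\mid\mathcal E]\le1/4.\tag{4}$$

*Step 3: covering the neighbours.* Let $e$ be regular. Given $\mathcal E$, with probability at least $1/2$ neither of the events in (2) and (4) occurs. Condition on both copies of all early blocks in such an outcome.

At most $2r$ edges other than $e$ are used within $r$ steps of $\sigma$, and they are all near $e$. The rest of the walk consists of $2r$ periods of $t_0$ steps. Apply Proposition 3 to each period. With probability at least $p_0^{2r}$, the set $A$ contains all these edges and avoids $e$. In that case (F1) and (F2) hold, so
$$\Pr[e\in I\mid\mathcal E]\ge p_0^{2r}/2 .$$

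Let $X_e$ count the traversals of $e$ in the first $t_0$ steps. Summing over the $t_0/3$ choices of $\sigma$ gives
$$\mathbb E[X_e\mathbf 1_{e\in I}]\ge\frac{t_0}{3}\cdot\frac{\pi(e)}2\cdot\frac{p_0^{2r}}2=\Omega(1).$$
Proposition 2(c) gives $\mathbb EX_e^2=O(1)$. By Cauchy–Schwarz, $\Pr[e\in I]=\Omega(1)$ for every regular $e$. This proves the first assertion.

*Step 4: concentration.* Let $w$ be the indicator of $S$. Define a second law by drawing the skeleton vertices independently from $\nu$ and then filling in the blocks as before. There are at most $n$ blocks, so by Proposition 2(a) the ratio of the two laws lies in $[1/2,2]$. Under the second law, $\mathbb E|I|\ge ps/2$.

Under that law, the construction is a function of $O(n/\ell)$ independent variables: the skeleton vertices and one random seed per block. Resampling one variable changes at most two blocks, together with their second copies.

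The status of $e$ can change only if an old or new version of these blocks contains an edge of $S$ near $e$. Indeed, otherwise $A_e\cap S$ is unchanged, and so are both copies of every block that contains $e$. Thus $|I|$ changes by at most a constant times the number of edges of $S$ in the old and new versions.

By Proposition 2(c) and the comparison of laws, this number has second moment $O(\ell s/n)$. The Efron–Stein inequality [15] gives $\mathrm{Var}|I|=O(s)$ under the second law. Chebyshev's inequality and a second comparison of the laws finish the proof. □

**Lemma 2.** *There is a constant $\beta>0$ with the following property. Let $W$ be the trace of $t$ stationary lazy steps. If $z$ has exactly $s$ nonzero entries and $1\le s\le\varepsilon_1n/\log n$, then*
$$\Pr[|z(W)|>\beta\|z\|_2]\ge\beta\qquad\text{and}\qquad\Pr[z(W)=0]=O(s^{-1/2}).$$

*Proof.* Use (1) with independent fair bits $\xi_i$. For any choice of $w$, distinct free edges belong to distinct blocks. Otherwise (F2) would give both $w_f\le w_e/2$ and $w_e\le w_f/2$.

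Condition on everything except the bits of these $|I|$ blocks, and regard $F=z(W(\xi))$ as a function of those bits. If $e$ is free with block $i$, changing $\xi_i$ from 1 to 0 adds $e$ to $W(\xi)$. Every other change lies in the set appearing in (F2).

First take $w=|z|$. Whatever the other bits are, this switch changes $F$ by between $1/2$ and $3/2$ times $z_e$. The corresponding degree-one Fourier coefficient of $F$ has absolute value at least $|z_e|/4$, so
$$\mathbb EF^2\ge\mathrm{Var}F\ge\|z_I\|_2^2/16 .$$
The bounded differences inequality [15] gives $\mathbb E(F-\mathbb EF)^4=O(\|z_I\|_2^4)$. Therefore
$$\mathbb EF^4\le8(\mathbb EF)^4+8\,\mathbb E(F-\mathbb EF)^4=O\big((\mathbb EF^2)^2\big).$$
By the Paley–Zygmund inequality, $|F|\ge\|z_I\|_2/8$ with conditional probability $\Omega(1)$. Since $\|z_I\|_2\le\|z\|_2$, Lemma 1 implies that $\|z_I\|_2^2\ge p\|z\|_2^2/2$ with probability at least $p/2$. This proves the first bound.

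Next let $w$ be the indicator of the support of $z$. The set in (F2) then contains no edge of that support, so each switch changes $F$ by exactly $z_e$. Thus $F$ is an affine function of $|I|$ fair bits with nonzero coefficients. By the Erdős–Littlewood–Offord inequality [14], it vanishes with probability at most $|I|^{-1/2}$. The second assertion of Lemma 1 completes the proof. □

*Proof of Theorem 2.* The uniform distribution on $V$ is within a constant factor of $\nu$. So Lemma 2 also holds for a uniform start, with different constants. For small $\varepsilon$, its first bound and Theorem 1(c) give (a). Its two bounds together give
$$\Pr[z(W)=0]\le\min\{1-\beta,\,O(s^{-1/2})\}\le(2s)^{-\alpha}$$
for a constant $\alpha>0$. Theorem 1(b) now gives (b). □

### C. What Holds Without Expansion?

Now let $G$ be any strongly connected digraph. Implied constants in this subsection are absolute.

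Both results below rest on one observation. Let $z\neq0$ have support $S$. If $z(S)\ne0$, every walk that covers $S$ detects $z$. If $z(S)=0$, every walk that misses exactly one edge of $S$ detects it.

Let $H(x,f)$ be the expected number of steps for a walk from vertex $x$ to traverse edge $f$. Let $H_{\max}$ and $H_{\min}$ be its extreme values, and put $\Lambda=H_{\max}/H_{\min}$.

**Theorem 3.** *Let $L=\lceil2H_{\max}\rceil\lceil\log_2 4k\rceil$. Use any starting distribution, and choose each walk's length independently and uniformly from $\{0,\dots,2L-1\}$. Then*
$$m=O\big(\Lambda k\log(2k)\log(n/k)\big)$$
*walks identify $k$-sparse vectors with probability at least $1-1/n$.*

*Proof.* Let $z\ne0$ have support $S$ with $|S|\le2k$. From any vertex, $\lceil2H_{\max}\rceil$ steps miss a given edge with probability at most $1/2$. Hence $L$ steps cover $S$ with probability at least $1/2$. If $z(S)\ne0$, it follows that $\Pr[z(W)\ne0]\ge1/4$.

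Suppose $z(S)=0$. Let $\sigma$ be the first time at which exactly one edge of $S$ is unused, and let $Y$ be the number of further steps needed to traverse it. Conditionally on the walk up to $\sigma$,
$$H_{\min}\le\mathbb EY\le\mathbb E\min(Y,L)+H_{\max}\Pr[Y>L]\le\tfrac32\,\mathbb E\min(Y,L).$$
With probability at least $1/2$ we have $\sigma\le L$. In that case at least $\min(Y,L)$ of the $2L$ possible lengths detect $z$. Therefore $\Pr[z(W)\ne0]\ge H_{\min}/(6L)$, and Theorem 1(a) applies. □

The ratio $\Lambda$ can be large when some edge has no bypass. The next result uses a parameter that also gives a lower bound.

Fix a depot $o\in V$. A *tour* is a random walk from $o$ until its first return to $o$. Let $B$ be its trace, and define
$$\mu_e=\Pr[e\in B],\qquad\mu=\min_e\mu_e,\qquad\theta=\min_{e\ne f}\Pr\big[|B\cap\{e,f\}|=1\ \big|\ B\cap\{e,f\}\ne\emptyset\big].$$

**Theorem 4.** *(a) If each of $m$ random walks consists of a whole number of tours, then under any stopping rule $M$ has two equal columns with probability at least $1-m\theta$.*

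*(b) Suppose $\theta>0$, and put $\kappa=\log(200k/\theta^2)$ and $L=\lceil3\kappa/\mu\rceil$. Let each walk consist of $j\in\{1,\dots,L\}$ tours, with $j$ chosen independently with probability proportional to $1/j$. Then*
$$m=O\big(\theta^{-2}\kappa\log(L)\,k\log(n/k)\big)$$
*walks identify $k$-sparse vectors with probability at least $1-1/n$.*

Suppose $1/\mu$ is polynomial in $n$. The theorem then says that $k\,\mathrm{polylog}(n)$ round trips suffice for all $k$ exactly when $1/\theta$ is at most polylogarithmic. The proof uses the following proposition, proved in Appendix D.

**Proposition 4.** *For every nonempty $S\subseteq E$, with probability at least $\theta^2/50$ there is a $j\ge0$ such that the first $j$ tours miss exactly one edge of $S$.*

*Proof of Theorem 4.* (a) Take a pair attaining $\theta$. A row can separate the two edges only if the first tour that meets the pair contains just one of them. This has probability $\theta$. Sum over the rows.

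(b) Let $z\ne0$ have support $S$ with $|S|\le2k$, and put $Z=\sum_{j\le L}1/j=O(\log L)$. The probability that some $e\in S$ is missed by the first $\lceil\kappa/\mu_e\rceil$ tours is at most $2k\exp(-\kappa)=\theta^2/100$.

The chosen number of tours is at least $\kappa/\mu$ with probability at least $1/(2Z)$. So if $z(S)\ne0$, detection has probability $\Omega(1/Z)$.

Suppose $z(S)=0$, so that $|S|\ge2$. By Proposition 4 and the estimate above, with probability at least $\theta^2/100$ there is a first index $j_0\ge1$ after which a single edge $e\in S$ is missing, and $j_0\le\kappa/\mu_e$. Condition on the first $j_0$ tours.

For each integer $0\le i\le1/(2\mu_e)$, the next $i$ tours avoid $e$ with probability at least $1/2$. Also $j_0+i\le2\kappa/\mu_e\le L$, so this number of tours is chosen with probability at least $\mu_e/(2\kappa Z)$. Summing over $i$ gives a conditional detection probability of at least $1/(8\kappa Z)$. Apply Theorem 1(a) with $\beta=\theta^2/(800\kappa Z)$. □

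## IV. COMPRESSIVE MONITORING OF ROAD NETWORKS

### A. Road Network Model

Following [1], vertices are crossings and edges are directed road segments. Let $x_e$ be the delay on $e$ in excess of its known free-flow time, and assume that at most $k$ of these values are nonzero. A probing car reports its total excess delay over the first traversal of each segment.

A *two-way network* is obtained from a connected undirected graph $G_0$ by replacing every edge with two opposite edges. It is *bridgeless* if $G_0$ stays connected when any one edge is removed.

### B. How Many Probing Cars Are Needed?

**Corollary 1.** *The walks of Theorem 3 identify $k$-sparse vectors with probability at least $1-1/n$ in each of the following cases.*

*(a) $G$ is a bridgeless two-way network with degrees at most $d$, and*
$$m=O_d\Big(\frac{\log2k}{\log n}\,Tk\log(n/k)\Big).$$
*In particular, $O_d(kT\log(n/k))$ walks suffice.*

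*(b) $G$ is Eulerian with out-degrees at most $d$, every edge $(u,v)$ has a detour from $u$ to $v$ of at most $b$ other edges, and*
$$m=O\big(d^b(R+1)\,k\log(2k)\log(n/k)\big).$$
*Here $R$ is the largest effective resistance between two vertices when each edge is an undirected unit resistor.*

Part (b) covers the two-way square grid and the even square torus with alternating one-way streets. Both have $b\le5$ and $R=O(\log n)$ [16], so $O(k\log^3n)$ cars suffice. Their diameter is of order $\sqrt n$, so a bound containing $T^2$ is at least of order $n$.

*Proof.* We use standard identities for hitting times and electrical networks [16]. Let $\tau(x,y)$ be the expected time to reach vertex $y$ from $x$, and fix $f=(u,v)$. In both cases $\pi$ is uniform, so the mean return time formula gives $H(v,f)=n$. Hence
$$H(x,f)=\tau(x,u)+H(u,f),\qquad H(u,f)=n-\tau(v,u).\tag{5}$$

(a) Let $R(x,y)$ be effective resistance in $G_0$, with maximum $R_0$. Then $\tau(x,y)+\tau(y,x)=nR(x,y)$. Let $R'$ be the resistance between $u$ and $v$ in $G_0-uv$. By (5),
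$$H_{\max}\le n(R_0+1),\qquad H(x,f)\ge n(1-R(u,v))=\frac n{1+R'}.$$

To bound $R'$, let $\phi$ be the potential of a unit current in $G_0-uv$, with $\phi(u)=0$ and $\phi(v)=R'$. It has energy $R'$ and changes by at most 1 along each edge of that graph. The function $\min(\phi,R'-\phi)$ vanishes at $u$ and $v$, so its energy in $G_0$ is at most $R'$. It is at least $(R'-1)/2$ at some vertex. If $R'\ge1$, Dirichlet's principle gives $(R'-1)^2\le4R_0R'$. In all cases $R'\le4R_0+2$, and so
$$\Lambda\le4(R_0+1)^2 .$$

It remains to compare $R_0$ with $T$. Now let $\phi$ be the potential of a unit current between two vertices attaining $R_0$. For any real $a$, one of them has $|\phi-a|\ge R_0/2$. Along a path from it to the other, at least $R_0/4$ vertices have $|\phi-a|\ge R_0/4$. Thus $\sum_x(\phi(x)-a)^2\ge R_0^3/64$, while the energy is $R_0$. By the variational formula, the second eigenvalue of $P$ satisfies $\lambda_2\ge1-64/R_0^2$.

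Evaluating an eigenfunction at the head of each edge gives an eigenfunction of the walk on edges, with the same eigenvalue. The definition of $T$ therefore implies $|\lambda_2|^T\le1/(4n)$. If $R_0\ge12$, then $\lambda_2\ge\exp(-128/R_0^2)$, so $R_0^2\log n\le128T$. We also have $d^T\ge n$, which handles $R_0<12$. Hence $\Lambda=O_d(T/\log n)$, and Theorem 3 applies.

(b) From $u$, the walk follows the detour with probability at least $d^{-b}$. So $H(u,f)\ge d^{-b}H(v,f)$, and (5) gives $H_{\min}\ge d^{-b}n$.

For distinct vertices $x,y$, let $\phi$ be the probability of reaching $x$ before $y$, as a function of the starting vertex. Then
$$\frac1{\tau(x,y)+\tau(y,x)}=\langle\phi,(\mathrm{Id}-P)\phi\rangle_\nu=\frac1{2n}\sum_{(u',v')\in E}(\phi(u')-\phi(v'))^2\ge\frac1{2nR}.$$
By (5), $H_{\max}\le n(2R+1)$. Thus $\Lambda\le d^b(2R+1)$, and Theorem 3 applies. □

## V. RELATED WORK

Cheraghchi et al. [3] introduced random walk designs for graph-constrained group testing, including walks that stop at a designated vertex. Xu, Mallada and Tang [2] adapted them to additive measurements and gave an $\ell_1$ guarantee. These analyses ask a walk to use one edge while avoiding about $k$ others, and they need degrees growing with $k$. Qi et al. [1] posed the low-degree directed problem studied here. Our division of a walk into steps close to and far from a given traversal follows [3].

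Other work removes the mixing time by designing the measurements. Wang et al. [4] use connected vertex sets and hubs. Cai et al. [5] use prescribed walks on undirected graphs and count traversals with multiplicity. Firooz and Roy [6] study routing matrices with expansion properties. Spang and Wootters [7] use components of random subgraphs for group testing, with sparsity limited by the degree. Our probes are ordinary random walks, and $k$ may be far larger than the degree.

Without graph constraints, Bshouty and Mazzawi [12] proved that binary matrices attain the identification rate of Theorem 2(b). Choi and Kim [13] had used Littlewood–Offord estimates for related weighing problems. The counting of minimal dependent sets in Theorem 1(b) is a standard argument from random matrix singularity, usually attributed to Komlós. The passage from a small-ball estimate to $\ell_1$ recovery is from [10]. What is new in Theorem 2 is Lemmas 1 and 2, which supply these estimates for the dependent coordinates of a trace. We know of no earlier result attaining either optimal rate with random walks on bounded-degree digraphs.

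The use of extreme hitting times in Theorem 3 is in the spirit of Matthews' cover time bounds (see [16]). The comparison of resistance with the spectral gap in Corollary 1(a) is close to a theorem of Oliveira and Peres [17]. The comparison with an undirected network in Corollary 1(b) is also known; see [18].

## VI. CONCLUSION AND FUTURE WORK

On $(d,c,h)$-expanders, and for $k\le\varepsilon n/\log n$, long random walks match the best binary matrices up to constants, both for identification and for stable $\ell_1$ recovery. On other strongly connected digraphs, hitting times and pair separation bound the number of walks needed for identification.

Several questions remain. The constants in Theorem 2 are large and deteriorate quickly as the expansion decreases. Theorems 3 and 4 and Corollary 1 prove uniqueness but provide no efficient decoder, and we do not claim that their bounds are tight. It would also be useful to determine the best trade-off between the number of walks and their length.

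## VII. APPENDIX

### A. Proof of Proposition 1

(a) At most $2d$ edges meet a vertex $v$, so some walk uses exactly one of them. A walk that passes through $v$ uses an incoming and an outgoing edge. This walk must therefore start or end at $v$. Each walk has only two ends, so $m\ge N/2$.

(b) Since condition 4 fails, some vertex set $V'$ has exactly one outgoing edge. Since $G$ is Eulerian, it also has exactly one incoming edge. Passing to the complement if necessary, condition 3 gives $|V'|\le2/h$.

A walk with both ends outside $V'$ uses both of these edges or neither. The uniform distribution is at most $d\nu$ pointwise, and this bound is preserved by each step. So each end of each walk lies in $V'$ with probability at most $d\,\nu(V')\le2d^2/(hn)$. Sum over the $2m$ ends. □

### B. Proof of Proposition 2

Conditions 1 and 2 give $1/(cn)\le\nu(v)\le cd/n$. Cheeger's inequality [16] for the underlying undirected multigraph, whose degrees are at most $2d$, states that
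$$\sum_{(u,v)\in E}(\varphi(u)-\varphi(v))^2\ge\frac{h^2}{4d}\min_a\sum_v(\varphi(v)-a)^2 .$$
Since $P$ is a contraction on $L^2(\nu)$, every $\varphi$ of $\nu$-mean zero satisfies
$$\|Q\varphi\|_\nu^2\le\tfrac12\|\varphi\|_\nu^2+\tfrac12\langle\varphi,P\varphi\rangle_\nu=\|\varphi\|_\nu^2-\tfrac14\sum_{e=(u,v)}\pi(e)(\varphi(u)-\varphi(v))^2\le\lambda^2\|\varphi\|_\nu^2,$$
where $\lambda^2=1-h^2/(16c^2d^2)$. Hence the matrix $\Delta_j(x,y)=Q^j(x,y)-\nu(y)$ has Euclidean operator norm
$$\|\Delta_j\|=O(\lambda^j).\tag{6}$$
The time-reversed walk is the adjoint of $Q$ in $L^2(\nu)$, so it satisfies the same estimate.

(a) Each entry of $\Delta_j$ is bounded by its norm. Take $\ell=\lceil C\log n\rceil$ with $C$ large.

(b) For $j\ge1$, $e=(u,v)$ and $f=(u',v')$, we have $Z_j(e,f)=\Delta_{j-1}(v,u')\,Q(u',v')$. This matrix is obtained from $\Delta_{j-1}$ by repeating each row and column at most $d$ times and scaling columns by numbers at most 1. Its norm is at most $d\|\Delta_{j-1}\|$. For $j\le-1$, apply the same argument to the reversed walk.

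(c) Expand the square. The diagonal terms contribute $O(j|S|/n)$. By (b), two steps at distance $i\ge1$ both use edges of $S$ with probability $O(|S|^2/n^2+\lambda^i|S|/n)$. Summing over pairs gives $O((j|S|/n)^2+j|S|/n)=O(j|S|/n)$. □

### C. Proof of Proposition 3

Write $e=(u,v)$. The expected number of visits to $u$ at times $0,\dots,t_0-1$, starting from $y$, is at most
$$\tfrac18+\zeta(y),\qquad\text{where }\zeta=\sum_{j<t_0}\Delta_j(\cdot,u).\tag{7}$$
By (6), $\|\zeta\|_2=O(1)$. So all but at most $b=O(1)$ vertices have $\zeta(y)\le1/4$. From those vertices the walk avoids $e$ for $t_0$ steps with probability at least $1/2$.

Since $G-e$ is strongly connected, every vertex has a path of at most $b$ edges in $G-e$ to one of them. The same reasoning applies to the reversed walk, with $v$ in place of $u$. In either direction each available edge is taken with probability at least $1/(2c^2d)$. Thus there is a constant $a>0$ such that both walks, from any start, avoid $e$ for $t_0$ steps with probability at least $a$.

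Let $Q'_j(x,y)$ be the probability of going from $x$ to $y$ in $j$ lazy steps without using $e$. For $j\le t_0$ we have shown that
$$\sum_yQ'_j(x,y)\ge a,\qquad\sum_x\nu(x)Q'_j(x,y)\ge a\nu(y).$$

For $3\ell\le j\le t_0$, divide the $j$ steps into parts of lengths $j-2\ell$, $\ell$ and $\ell$. By Proposition 2(a), the probability of ending at $y$ and avoiding $e$ in the first and last parts is
$$\sum_{x',y'}Q'_{j-2\ell}(x,x')\,Q^\ell(x',y')\,Q'_\ell(y',y)\ge\tfrac12a^2\nu(y).$$
The probability of ending at $y$ and using $e$ in the middle part is at most $4\ell\,\nu(u)\nu(y)$. Since $\ell\,\nu(u)\to0$, we get $Q'_j(x,y)\ge a^2\nu(y)/4$ for large $n$.

Let $X_f$ count the traversals of $f$ in $t_0$ steps, and let $\mathcal A$ be the event that $e$ is avoided. Summing over the time of a traversal of $f$,
$$\mathbb E[X_f\mathbf 1_{\mathcal A}]\ge(t_0-3\ell)\cdot\frac{a^2}4\cdot\frac{\pi(f)}2\cdot a=\Omega(1).$$
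Estimate (7), applied to the tail of $f$, gives $\mathbb EX_f=O(1)$ from every start. The Markov property then gives $\mathbb EX_f^2=O(1)$. By Cauchy–Schwarz, $\Pr[X_f>0,\ \mathcal A]=\Omega(1)$. □

### D. Proof of Proposition 4

Assume $\theta>0$. For an edge $g$, let $\Pr_g$ be the law of a walk that begins by traversing $g$ and stops when it next reaches $o$. Let $\Phi(g,U)$ be the probability that its trace, which includes $g$, fails to contain $U$. Write $\Phi(g,f)$ for $\Phi(g,\{f\})$.

For distinct $e,f$, the strong Markov property gives
$$\Pr[e\in B,\ f\notin B]\le\mu_e\Phi(e,f),\qquad\text{and hence}\qquad\Phi(e,f)+\Phi(f,e)\ge\theta.\tag{8}$$
Call a nonempty set $U$ *quick* if $\Phi(g,U)\le\theta/10$ for some edge $g$. Singletons are quick, and so are nonempty subsets of quick sets.

*Reaching a quick set.* Suppose $S$ is not quick. The unused part of $S$ loses one edge at a time, so there is a first moment at which it becomes a quick set $U$. Let $g$ be the edge just traversed. Since $U\cup\{g\}$ is not quick,
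$$\Phi(g,U)=\Phi(g,U\cup\{g\})>\theta/10 .$$
So, whether or not $S$ is quick, with probability at least $\theta/10$ the walk is at some time at $o$ with a quick set of unused edges of $S$.

It remains to show that a quick set $U$ with $|U|\ge2$ is reduced to a singleton at the end of a later tour with probability at least $\theta/5$.

*Ordering a quick set.* Fix $g$ with $\Phi(g,U)\le\theta/10$. For distinct $e,f\in U$, write $e\prec f$ if $\Phi(f,e)\ge\theta/2$. By (8), every pair is related in at least one direction.

Under $\Pr_g$, suppose some $f\succ e$ is traversed while $e$ is unused. The walk then misses $e$ with conditional probability at least $\theta/2$. So this happens with probability at most $1/5$.

Let $\mathcal G_e$ be the event that the walk covers $U$ and uses $e$ before every $f\succ e$. Then
$$\Pr\nolimits_g[\mathcal G_e]\ge1-\tfrac15-\tfrac1{10}>\tfrac23 .$$
Any three of these events intersect, so $\prec$ has no cycle of length two or three. It is therefore a total order.

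Let $e\prec f$ be its first two elements. With $\Pr_g$-probability at least $2/3$, the walk reaches $e$ while $f$ is unused. With probability at least $2/3$, it reaches $f$ while all of $U\setminus\{e,f\}$ is unused. The strong Markov property and the choice of $g$ now give
$$\max\{\Phi(e,f),\ \Phi(f,U\setminus\{e\})\}\le\tfrac32\cdot\tfrac\theta{10}\le\tfrac\theta4.\tag{9}$$

*Leaving only the first element.* Let $q$ be the probability that a tour reaches $f$ without having used $e$. By (8), (9) and the definition of $\theta$,
$$q\,\Phi(f,e)=\Pr[f\in B,\ e\notin B]\ge\theta\mu_e-\theta\mu_e/4\ge\theta\mu_e/2 .$$
Using (9) again, together with $\Phi(f,e)\ge\theta/2$,
$$\Pr[B\cap U=U\setminus\{e\}]\ge q\big(\Phi(f,e)-\theta/4\big)\ge\tfrac12q\,\Phi(f,e)\ge\theta\mu_e/4 .$$
Tours are independent. A tour of this kind therefore occurs before any tour containing $e$ with probability at least $(\theta/4)/(1+\theta/4)\ge\theta/5$. It leaves $e$ as the only unused edge of $S$. The total probability is at least $(\theta/10)(\theta/5)=\theta^2/50$. □
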